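# The Price of Depth in Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepBoost (Cortes, Mohri and Syed, 2014) charges each tree of an ensemble a Rademacher complexity bound, which grows as the square root of its size. We study how far this price can be improved, in the worst case over distributions separable with margin $\rho$. For decision trees over $d$ real features, we give a closed formula for the minimax risk under every allocation of mixture weight to tree sizes, and a convex objective attaining it. For sample size $m$, the formula is tight up to a factor of two in $\rho$ and a factor $m^{o(1)}\operatorname{polylog}(d)$, provided that $d/\log m$ tends to zero or to infinity. We then show that DeepBoost itself falls short of this rate. For an explicit allocation in dimension $O(\log\frac1\rho)$ and all $m\ge\operatorname{poly}(\frac1\rho)$, its worst-case error is $\Omega(\frac1{\rho^2m})$, however its regularization parameters, depth limit and number of rounds are tuned. This assumes exact tree search, with ties going to smaller trees. Changing the price of stumps reduces the error to $\frac{\operatorname{polylog}(m)}{\rho m}$.

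## 1. Introduction

Boosting algorithms predict with a weighted vote of base classifiers (Freund & Schapire, 1997). Their classical guarantees involve the margins of the vote and the complexity of the whole base family (Schapire et al., 1997; Koltchinskii & Panchenko, 2002). Cortes et al. (2014) showed that, when the base classifiers come from several families, it suffices to pay the average of the Rademacher complexities of those families under the mixture weights. Their algorithm, DeepBoost, uses this average as a penalty. For decision trees, its main application, a tree with $s$ splits is charged a price of order $\sqrt s$.

This paper asks whether that price is correct. Suppose that the data are separated with margin $\rho$ by an ensemble giving weight $w_s$ to trees with at most $s$ splits. What is the smallest error achievable from $m$ examples? Does DeepBoost achieve it?

Let $W_s=\sum_{k\ge s}w_k$, and let $d$ be the number of features. The answers are expressed by two quantities:
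$$
N_*(\mathbf w,\rho)=\max_{s:\,W_s\ge\rho}\ s\,\frac{W_s}{\rho}\min\Big\{\frac{W_s}{\rho},\sqrt{\tbinom d{\le s}}\Big\},\qquad
N_{\rm Rad}(\mathbf w,\rho)=\max_{s:\,W_s\ge\rho}\ s\Big(\frac{W_s}{\rho}\Big)^2, \tag{1}
$$
where $\binom d{\le s}=\sum_{i=0}^s\binom di$. Up to the factors and conditions stated below, the minimax risk is $N_*/m$, while the worst-case risk of DeepBoost without a depth limit is $N_{\rm Rad}/m$. We always have $N_*\le N_{\rm Rad}\le N_*^2$. We give an example in which this quadratic gap occurs even when the depth limit is tuned.

Our question differs from the one answered by known lower bounds for voting classifiers (Grønlund et al., 2019; Larsen & Ritzert, 2022), which construct a hard base family of given cardinality or VC-dimension. Here the families are fixed. The closest results are those of Alon et al. (2023), who related the capacity of a convex hull to discrepancy, and of da Cunha et al. (2026), who determined that capacity up to logarithms for stumps and for boxes in fixed dimension. Neither treats mixtures of families or the DeepBoost algorithm.

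Section 2 gives a mixture-weighted guarantee with a converse for nested families, and evaluates its complexity term for trees of all sizes. Section 3 derives a convex objective and the minimax risk. These evaluations are tight up to subpolynomial factors when $d/\log m$ tends to zero or to infinity. Section 4 proves the lower bound for DeepBoost with exact tree search.

## 2. Learning guarantees for convex ensembles with nested hypothesis sets

For an ensemble $f=\sum_t\alpha_th_t$ with $h_t\in H_{k_t}$, the complexity term of Cortes et al. (2014) is $\frac4\rho\sum_t\alpha_t\mathfrak R_m(H_{k_t})$. Kuznetsov et al. (2014) gave a multi-class version. We keep the weighted average and change the quantity being averaged.

Let $S$ be a sample of $m\ge2$ examples drawn i.i.d. from a distribution $\mathcal D$ over $\mathcal X\times\{-1,+1\}$. We write $R(f)=\Pr[yf(x)\le0]$, and $\widehat R_{S,\rho}(f)$ for the fraction of $S$ with $yf(x)\le\rho$. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

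Let $H_1\subseteq H_2\subseteq\cdots$ be families of functions from $\mathcal X$ to $[-1,1]$, each closed under negation. A *profile* is a finitely supported probability vector $\mathbf w$. It defines the convex set $\mathcal F_{\mathbf w}=\sum_kw_k\operatorname{conv}(H_k)$. Since the hulls are nested and contain zero,
$$
W_k\operatorname{conv}(H_k)\subseteq\mathcal F_{\mathbf w}\quad\text{for all }k. \tag{2}
$$
For $\rho\in(0,1]$, let $\mathcal P(\mathbf w,\rho)$ be the set of distributions under which some $f\in\mathcal F_{\mathbf w}$ has $yf(x)\ge\rho$ almost surely. The minimax risk is
$$
\mathcal E_m(\mathbf w,\rho)=\inf_{\mathcal A}\ \sup_{\mathcal D\in\mathcal P(\mathbf w,\rho)}\mathrm E\big[R(\mathcal A(S))\big],
$$
where $\mathcal A$ ranges over all learning algorithms.

A class *shatters $x_1,\dots,x_n$ with margin $\gamma$* if, for each $\boldsymbol\sigma\in\{-1,+1\}^n$, it contains an $f$ with $\sigma_if(x_i)\ge\gamma$ for all $i$. The *shattering margin* $\mu_n(H)$ is the supremum of the margins with which $\operatorname{conv}(H)$ shatters some $n$ points. It is the inverse function of the $\gamma$-VC dimension of Alon et al. (2023).

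We assume throughout that $\mu_n(H_1)\ge1/n$. Stumps satisfy this, since any labeling of $n$ points on a line is a combination of a constant and $n-1$ stumps with coefficients in $[-1,1]$.

**Theorem 1.** *Fix $\rho\in(0,1]$ and an integer $n\in[2,m]$, and let $J=\lceil\log_2n\rceil+1$.*

*(a) For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $f=\sum_t\alpha_th_t$ with $\alpha_t\ge0$, $h_t\in H_{k_t}$ and $\sum_t\alpha_t\mu_n(H_{k_t})\le\frac{\rho}{64J}$ satisfies*
$$
R(f)\le\widehat R_{S,\rho}(f)+2\sqrt{\widehat R_{S,\rho}(f)\,\Delta}+4\Delta,\qquad \Delta=\frac{Cn\log^3m+\log\frac4\delta}{m}.
$$

*(b) Every profile with $\sum_kw_k\mu_n(H_k)\ge2J\rho$ satisfies $\mathcal E_m(\mathbf w,\rho)\ge\frac{n-1}{8m}$.*

Thus, up to logarithms, comparing the weighted average of the shattering margins with $\rho$ decides whether error $n/m$ is achievable. The proof, given in Appendix A, groups the families by shattering margin and applies known covering bounds.

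To compare $\mu_n$ with Rademacher complexity, observe that points shattered with margin $\gamma$ satisfy
$$
\gamma\|\mathbf a\|_1\le\sup_{h\in H}\sum_{i=1}^na_ih(x_i)\quad\text{for all }\mathbf a\in\mathbb R^n. \tag{3}
$$
Taking independent random signs for $\mathbf a$ bounds $\mu_n(H)$ by the worst-case Rademacher complexity. A carefully chosen $\mathbf a$ can give a much smaller bound.

We now turn to decision trees over $\mathbb R^d$, with questions $x_j\le\theta$ and leaf labels $\pm1$. The *size* of a tree is its number of splits, with constant functions assigned size one. Let $\mathcal T_s$ be the family of trees of size at most $s$. Our estimates are tight up to powers of
$$
L=\binom{\lceil\log_2m\rceil+\kappa}{\kappa}\log_2(2md),\qquad \kappa=\max\big\{k\in\{0,\dots,d\}:\tbinom d{\le k}\le m\big\}.
$$
We have $\kappa\le\log_2m$ and $2^\kappa\le L$. If $d$ is bounded or $d\ge m^{\Omega(1)}$, then $\kappa$ is bounded and $L$ is polylogarithmic in $md$. If $d/\log m$ tends to zero or to infinity, then $\kappa=o(\log m)$ and $L=m^{o(1)}\log(2d)$.

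**Theorem 2.** *There is a universal constant $C_1$ such that, for all $s,d\ge1$ and $n\in[2,m]$,*
$$
L^{-C_1}\pi_n(s)\le\mu_n(\mathcal T_s)\le L^{C_1}\pi_n(s),\qquad
\pi_n(s)=\min\Big\{1,\ \sqrt{\frac sn},\ \frac sn\sqrt{\tbinom d{\le s}}\Big\}.
$$

The second term of $\pi_n(s)$ is the Rademacher price. The third term is a discount, available when $s\binom d{\le s}<n$. The lower bound shows that no further discount exists beyond powers of $L$.

The proof is given in Appendix B. The case $s=1$ is due to da Cunha et al. (2026), with sharper logarithms, and their bound for boxes also yields the upper bound in fixed dimension. Our lower bound extends their Hadamard blocks by taking tensor products and letting one tree serve many blocks.

## 3. Algorithm

The guarantee of Theorem 1 can be attained by changing only the prices in the DeepBoost objective.

### 3.1. Optimization problem

Given prices $r_k$ and a parameter $\lambda$, define for $f=\sum_j\alpha_jh_j$ with $h_j\in H_{k_j}$
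$$
F(\boldsymbol\alpha)=\frac1m\sum_{i=1}^me^{1-y_if(x_i)}+\lambda\sum_jr_{k_j}|\alpha_j|. \tag{4}
$$

**Proposition 3.** *There is a universal constant $C_0$ with the following property. Let $n\in[2,m]$, $r_k\ge\mu_n(H_k)$ for all $k$, and $\lambda=512J/m$. Assume that some ensemble $f^*=\sum_t\alpha_t^*h_t$ has $yf^*(x)\ge\rho$ almost surely and*
$$
\sum_t|\alpha^*_t|\,r_{k_t}\le\frac{\rho}{C_0\log^2m}.
$$
*Then $F$ takes a value at most $2/m$, and any algorithm returning an ensemble with $F(\boldsymbol\alpha)\le2/m$ has expected error at most $Cn\log^3m/m$.*

*Proof.* For $C_0$ large enough, both terms of $F$ are at most $1/m$ at the ensemble $(1+\log m)f^*/\rho$. If $F(\boldsymbol\alpha)\le2/m$, then $y_if(x_i)\ge1-\log2>\frac14$ for all $i$, and $\sum_jr_{k_j}|\alpha_j|\le\frac1{256J}$. Apply Theorem 1(a) with margin $\frac14$ and $\delta=1/m$. ∎

### 3.2. Minimax risk for decision trees

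From now on, $H_s=\mathcal T_s$. The parameters $n$ and $\lambda$ below may depend on $\mathbf w,\rho,m$ and $d$.

**Theorem 4.** *For every profile $\mathbf w$, every $\rho\in(0,1]$ and every $d\ge1$,*
$$
L^{-C}\min\Big\{1,\frac{N_*(\mathbf w,\rho)}m\Big\}\le\mathcal E_m(\mathbf w,\rho)\le L^{C}\,\frac{N_*(\mathbf w,\rho/2)}m .
$$
*Moreover, the following hold for suitable $n$ and $\lambda$.*

*(a) The upper bound is attained by minimizing (4) with $r_s=\pi_n(s)$.*

*(b) If $2^d\le m$, it is also attained by minimizing (4) with equal prices over trees of depth at most $d$.*

*(c) Minimizing (4) with the DeepBoost prices $r_s=\sqrt{4s+2}$ gives expected error at most $C\log^C(2md)\,N_{\rm Rad}(\mathbf w,\rho/2)/m$ on $\mathcal P(\mathbf w,\rho)$.*

The proof is given in Appendix C. When $d\ge\rho^{-2}$, the two quantities in (1) coincide, and the square-root price cannot be substantially improved. When $d=o(\log m)$, $N_*$ is within a factor $m^{o(1)}$ of $\max_{s:W_s\ge\rho}sW_s/\rho$, so the right price is linear in the size. By (b), $L_1$-regularized AdaBoost with shallow trees is then nearly minimax for every profile, including those that put all their weight on large trees.

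## 4. Lower bound for DeepBoost

Theorem 4 leaves open the possibility that DeepBoost performs better than its bound. Its objective is
$$
\frac1m\sum_{i=1}^m\Phi\big(1-y_if(x_i)\big)+\sum_j\Lambda(s_j)|\alpha_j|, \tag{5}
$$
over trees $h_j$ of depth at most $K$. Here $s_j$ is the size of $h_j$, $\Phi$ is convex with $\Phi'>0$, and $\Lambda(s)=\lambda\sqrt{4s+2}+\beta$ with $\lambda,\beta\ge0$. Cortes et al. (2014) select $\lambda$, $\beta$ and $K$ by validation. We allow any penalty $\Lambda\ge0$ such that
$$
\Lambda(s)\text{ is non-decreasing and }\Lambda(s)/\sqrt s\text{ is non-increasing.} \tag{6}
$$

A *run* starts at $\boldsymbol\alpha=\mathbf 0$. Each round selects the coordinate along which (5) decreases at the largest rate, with ties going to smaller trees, and takes an arbitrary finite step. The run may stop at any time, and must stop if no rate is positive. When $\Lambda$ is strictly increasing, we also accept any exact minimizer of (5) as the output of a run.

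A *tuned DeepBoost* is any algorithm returning the output of a run on the first $m'$ examples, for a fixed $m'\in[m/2,m]$. The loss, penalty, depth limit $K\le\infty$, steps and stopping time may all depend on the entire sample.

**Theorem 5.** *There are universal constants $c,C_2>0$ with the following property. Let $N=N_{\rm Rad}(\mathbf w,\rho)$, $s_0=\lceil C_2\log(2N)\rceil$ and $m\ge(2N)^{C_2}$. Let $\mathcal A$ be a tuned DeepBoost, and assume that either*

*(a) $d\ge4$ and $\mathcal A$ always uses $K\ge\log_2N$; or*

*(b) $d\ge s_0$ and $W_{s_0}\ge\rho N^{1/4}$.*

*Then $\mathrm E[R(\mathcal A(S))]\ge cN/m$ for some $\mathcal D\in\mathcal P(\mathbf w,\rho)$.*

Part (a) matches Theorem 4(c) for every profile, up to logarithms and the factor of two in the margin. Without a depth limit, DeepBoost thus does not benefit from low dimension. Part (b) shows that tuning the depth is no remedy once the profile gives a small weight to trees of logarithmic size.

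The proof is given in Appendix D. Its idea is that $V$ stumps of unit weight have the same square-root price as one tree with $V^2$ leaves. In low dimension, the stumps have only about $V$ degrees of freedom, whereas the tree has $V^2$. We construct data that both can fit, and show that every round selects the large tree. A small additional part of the distribution defeats any depth limit that would exclude that tree.

**Corollary 6.** *Let $\rho$ be sufficiently small and $d=\lceil C_2\log(2/\rho^2)\rceil$. Let $w_1=1-\sqrt\rho$, $w_d=\sqrt\rho$, and $m\ge(2/\rho^2)^{C_2}$. On $\mathcal P(\mathbf w,\rho)$, the worst-case expected error of every tuned DeepBoost is at least $\frac c{\rho^2m}$. For suitable prices, that of a minimizer of (4) is at most $\frac{C\log^Cm}{\rho m}$.*

*Proof.* Here $N_{\rm Rad}=\max\{\rho^{-2},d/\rho\}=\rho^{-2}$, so Theorem 5(b) applies. By inequalities (8) and (9) of Appendix B, the prices
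$$
r_1=\frac{C\sqrt d\,\log^2(2nd)}{n},\qquad r_s=C\sqrt{\frac{s\log(2nd)}{n}}\quad(s\ge2)
$$
dominate $\mu_n(\mathcal T_s)$. Since $d\le C\log m$, the choice $n=\lceil C\log^Cm/\rho\rceil$ gives $r_1+\sqrt\rho\,r_d\le\rho/(C_0\log^2m)$. If $n\le m$, apply Proposition 3. Otherwise the claim is trivial. ∎

Høgsgaard et al. (2023) proved that AdaBoost can lose a logarithmic factor with a specially constructed weak learner, and Høgsgaard (2026) gave the matching upper bound. The loss in Corollary 6 is polynomial and occurs for ordinary decision trees. Its mechanism resembles the empirical finding of Reyzin & Schapire (2006) that larger margins may be obtained at the expense of more complex trees.

## 5. Conclusion

For nested families, a mixture-weighted average is the right form of complexity measure, and in the worst case the quantity to average is the shattering margin. For decision trees, this substitution can reduce the effective dimension to its square root, and no further. DeepBoost can miss the entire gain under any tuning of its parameters.

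Some questions remain open. When $d$ is proportional to $\log m$, the two sides of Theorems 2 and 4 can differ by a power of $m$. In that range the discrepancy of boxes itself becomes polynomial (Matoušek et al., 2020). Theorem 5 does not cover heuristic tree search or a hard limit on the number of nodes. Finally, our prices are distribution-free, so the bound of Cortes et al. (2014) can still be better for particular distributions.

## A. Proof of Theorem 1

Let $\mathcal N(G,\epsilon)$ be the largest $\ell_\infty$ covering number of a class $G$ at radius $\epsilon$ on $2m$ points. We use two published results.

1. For a fixed class $G$, with probability at least $1-\delta$, the inequality of Theorem 1(a) holds for all $f\in G$ with $\Delta=\big(\log\mathcal N(G,\rho/2)+\log\frac4\delta\big)/m$ (Cortes et al., 2021).
2. If $G$ takes values in $[-1,1]$, $\epsilon\in(0,1)$, and the fat-shattering dimension of $G$ at scale $\epsilon/4$ is at most $n\le m$, then $\log\mathcal N(G,\epsilon)\le Cn\log^2(2m/\epsilon)$ (Alon et al., 1997; Anthony & Bartlett, 1999, Theorem 12.8).

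For $j=0,\dots,J-1$, let $I_j=\{k:2^{-j-1}<\mu_n(H_k)\le2^{-j}\}$. These sets partition the indices, and we discard the empty ones.

*Proof of (a).* Let $G_j=\operatorname{conv}(\bigcup_{k\in I_j}H_k)$. Shattering $n$ points involves finitely many hypotheses and the families are nested, so $\mu_n(G_j)\le2^{-j}$.

If functions $f_{\boldsymbol\sigma}\in G_j$ fat-shatter $n$ points at scale $\gamma$, then the functions $(f_{\boldsymbol\sigma}-f_{-\boldsymbol\sigma})/2\in G_j$ shatter them with margin $\gamma$. The fat-shattering dimension of $G_j$ at scale $2^{1-j}$ is therefore less than $n$. Since $2^{3-j}\ge4/n$, the second result gives
$$
\log\mathcal N(G_j,2^{3-j})\le Cn\log^2m.
$$
This is also true when $2^{3-j}\ge1$, since the zero function is then a cover.

Let $B=\rho/(64J)$. An ensemble satisfying the assumption has total weight at most $2^{j+1}B$ on $I_j$. It thus belongs to the fixed class $G=\sum_j2^{j+1}B\,G_j$. Summing the covers gives a cover of $G$ with radius at most $16BJ=\rho/4$ and log-cardinality at most $Cn\log^3m$. The first result completes the proof. ∎

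*Proof of (b).* We first record a standard fact: for $n\le m$,
$$
\text{if }\mathcal F_{\mathbf w}\text{ shatters }n\text{ points with margin }\rho,\text{ then }\mathcal E_m(\mathbf w,\rho)\ge\frac{n-1}{8m}. \tag{7}
$$
Indeed, give mass $1/m$ to each of $n-1$ points and the remaining mass to the last, and label the points uniformly at random. Each of the first $n-1$ points is absent from the sample with probability $(1-1/m)^m\ge1/4$. It is then misclassified with probability at least $1/2$.

By assumption, some $j$ satisfies $2^{-j}\sum_{k\in I_j}w_k\ge2\rho$. For $k=\min I_j$, this gives $W_k\mu_n(H_k)>\rho$. The claim follows from (2) and (7). ∎

## B. Proof of Theorem 2

### B.1. Upper bound

Listing the nodes of a tree in preorder shows that $\mathcal T_s$ induces at most $(d(n+1)+3)^{2s+1}$ labelings of $n$ points. Inequality (3) with random signs and Massart's lemma give
$$
\mu_n(\mathcal T_s)\le C\sqrt{\frac{s\log(2nd)}n}. \tag{8}
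$$

For the discount, we use range trees (Bentley, 1980), with the binomial count familiar from range searching (see Chan, 2019). An *orthant* is a set $\{x:x_j\le\theta_j\text{ for all }j\}$, where the thresholds may be infinite.

**Lemma 7.** *For any list $P$ of at most $2^\ell$ points in $\mathbb R^k$, there is a family $\mathcal C(P,k)$ of subsets of $P$ with two properties. Each point lies in at most $\binom{\ell+k}k$ members, and the intersection of $P$ with any orthant is a disjoint union of at most $\binom{\ell+k}k$ members.*

*Proof.* If $k=0$ or $\ell=0$, take $\{P\}$. Otherwise, sort $P$ by the last coordinate and split it into a lower half $P_0$ and an upper half $P_1$. Let
$$
\mathcal C(P,k)=\mathcal C(P_0,k)\cup\mathcal C(P_1,k)\cup\mathcal C(P_0,k-1),
$$
where the third family ignores the last coordinate. The points with $x_k\le\theta_k$ either all lie in $P_0$ or include all of $P_0$. In the first case use the first family, and in the second case use the other two. Both counts are at most $\binom{\ell-1+k}k+\binom{\ell+k-2}{k-1}\le\binom{\ell+k}k$. ∎

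Let $k=\min\{s,d\}$, $b=\binom{\lceil\log_2n\rceil+k}k$ and $\Gamma=b\binom dk$. Fix $n$ points, and let $\mathcal C$ be the union of the families of Lemma 7 over all sets of $k$ coordinates. Each point lies in at most $\Gamma$ members. Thus $\mathcal C$ has at most $n\Gamma$ non-empty members, and at most $n/2$ members have more than $2\Gamma$ points.

A leaf of $h\in\mathcal T_s$ is a box constraining at most $k$ coordinates, so its indicator is a signed sum of at most $2^k$ orthant indicators. Hence
$$
\sum_ia_ih(x_i)\le(s+1)2^kb\,\max_{A\in\mathcal C}\Big|\sum_{i\in A}a_i\Big| .
$$

Following an idea of Beck & Fiala (1981), we cancel the large members by linear constraints. Let $\Pi$ be the orthogonal projection onto the vectors that sum to zero on every member with more than $2\Gamma$ points. Let $\mathbf a$ be the image under $\Pi$ of a standard Gaussian vector. Since $\Pi_{ii}\in[0,1]$ and $\operatorname{Tr}\Pi\ge n/2$,
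$$
\mathrm E\|\mathbf a\|_1=\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge n/3.
$$
Each sum $\sum_{i\in A}a_i$ is a centered Gaussian with variance at most $2\Gamma$, so the expected maximum above is at most $\sqrt{4\Gamma\log(2n\Gamma)}$. Taking expectations in (3) yields
$$
\mu_n(\mathcal T_s)\le C\,2^kb\,\frac sn\sqrt{\Gamma\log(2n\Gamma)}. \tag{9}
$$

If $\binom d{\le s}>n$, the third term of $\pi_n(s)$ exceeds the second, and the upper bound follows from (8) and $\mu_n\le1$. Otherwise $k\le\kappa$, so $2^k\le L$, $b\le L$ and $\Gamma\le L\binom d{\le s}\le Lm$. Then (9) supplies the third term.

### B.2. Lower bound

If $s\ge n-1$, then $\mathcal T_s$ realizes all labelings of $n$ points on a line, so $\mu_n(\mathcal T_s)=1$. Assume $s<n-1$.

Let $k=\min\{s,d,\kappa+1\}$, let $g$ be the largest power of two not exceeding $d/k$, and let $M=\min\{g^k,\lceil n/s\rceil\}$. We have $g^k\ge(2e)^{-k}\binom d{\le k}$. Also, $\binom d{\le k}$ either equals $\binom d{\le s}$ or exceeds $m$. Therefore
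$$
M\ge(2e)^{-k}\min\big\{\tbinom d{\le s},\,n/s\big\}. \tag{10}
$$

*One block.* Take a $g\times g$ Hadamard matrix. Form the $g^k$ points of $\{-1,+1\}^d$ obtained by concatenating $k$ of its rows and padding with ones. Consider the $g^k$ products of $k$ coordinates, one from each of the $k$ segments. Their values on these points form the $k$th tensor power of the matrix, which is again a Hadamard matrix.

Keep $M$ of the points, and extend any labeling of them by zero. By Parseval's identity, its expansion in the products has coefficients with squared $\ell_2$-norm $M/g^k$, hence $\ell_1$-norm at most $\sqrt M$. Each product is a signed sum of $2^k$ indicators of conjunctions of $k$ sign conditions. Thus the labeling is $2^k\sqrt M$ times a convex combination of signed conjunction indicators.

*Many blocks.* Translate the $M$ points by $4i\mathbf 1$ for $i=1,\dots,q$, where $q=\lceil n/M\rceil$. Divide these blocks into $\lceil q/r\rceil$ groups of at most $r$ consecutive blocks, where
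$$
r=\max\Big\{1,\Big\lfloor\frac s{k+2}\Big\rfloor\Big\}\ge\frac s{2(k+2)}.
$$
Fix a group and one signed conjunction for each of its blocks, translated with the block. Let $\psi$ equal the chosen function on each block of the group, and zero on all other blocks. We claim that $\psi$ agrees on our points with an element of $2\operatorname{conv}(\mathcal T_s)$. Note that a tree with leaf values in $\{-1,0,1\}$ is the average of two trees of the same size with labels $\pm1$.

- If $s\ge k+2$, then at most $r+1$ splits on the first coordinate isolate the blocks of the group, and $k$ further splits per block compute $\psi$. The total is at most $r(k+2)\le s$.
- If $s<k+2$, the group is a single block $i$. Replace one condition of the conjunction by $x_j\in(4i,4i+2]$ or $x_j\in(4i-2,4i]$, which excludes the other blocks. The result is a difference of two conjunctions with $k\le s$ splits each.

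This proves the claim. Choose the signed conjunctions independently according to the convex combination for each block, take expectations, and sum over the groups. Every labeling of the $qM\ge n$ points is then realized in $2^{k+1}\sqrt M\lceil q/r\rceil\operatorname{conv}(\mathcal T_s)$.

Since $q\le2n/M$ and $Ms\le2n$, we have $\lceil q/r\rceil\le(4k+10)n/(Ms)$. Thus
$$
\mu_n(\mathcal T_s)\ge\frac{s\sqrt M}{2^{k+1}(4k+10)\,n}.
$$
The lower bound follows from (10) and $2^k\le2L$. ∎

## C. Proof of Theorem 4

*Lower bound.* Let $N=N_*(\mathbf w,\rho)$, let $s$ attain the maximum in (1), and set
$$
n=\max\big\{2,\lfloor L^{-2C_1-1}\min\{m,N\}\rfloor\big\}.
$$
If $n\le s+1$, then $\mathcal T_s$ shatters $n$ points with margin $1\ge\rho/W_s$. Otherwise $N/n\ge L^{2C_1+1}$, and (1) gives $\pi_n(s)\ge(\rho/W_s)\sqrt{N/n}$. Theorem 2 then yields $\mu_n(\mathcal T_s)>\rho/W_s$. In both cases, (2) and (7) give the result.

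*Upper bounds.* Let $s^*$ be the largest $s$ with $W_s\ge\rho/2$. Removing from a separating ensemble its components of index greater than $s^*$ leaves an ensemble $f^*$ with margin at least $\rho/2$. We apply Proposition 3 to $f^*$, absorbing any common factor of the prices into $\lambda$. In each case the claim is trivial if the chosen $n$ exceeds $m$, so we may assume $s^*\le N\le n\le m$.

(a) Let $N=N_*(\mathbf w,\rho/2)$. For $n\ge N$ and $s\le s^*$, (1) gives $W_s\pi_n(s)\le\frac\rho2\sqrt{N/n}$. The function $\pi_n$ is non-decreasing with values in $[1/n,1]$. Grouping the sizes according to the dyadic interval containing $\pi_n(s)$ gives
$$
\sum_{s\le s^*}w_s\pi_n(s)\le2J\max_{s\le s^*}W_s\pi_n(s)\le J\rho\sqrt{N/n}.
$$
Proposition 3 therefore applies with $r_s=L^{C_1}\pi_n(s)$ and $n=\lceil L^CN\rceil$.

(b) Keep the same $N$. Here $\kappa=d$, so $2^d\le L$. Let $H\subseteq\mathcal T_{2^d}$ be the family of trees of depth at most $d$. Theorem 2 gives $\mu_n(H)\le L^C/n$. Orthant indicators belong to $\operatorname{conv}(H)$, so $\mathcal T_s\subseteq(s+1)2^d\operatorname{conv}(H)$. Since $sW_s\le\rho N$ for $s\le s^*$,
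$$
\sum_{s\le s^*}sw_s\le\sum_{s\le s^*}W_s\le\rho N(1+\log m).
$$
Thus $f^*$ is an ensemble over $H$ of total weight at most $L^C\rho N$. Proposition 3 applies to the single family $H$, with $n=\lceil L^{C}N\rceil$ for a larger constant $C$.

(c) Let $N=N_{\rm Rad}(\mathbf w,\rho/2)$. Then $W_s\sqrt s\le\rho\sqrt N$ for $s\le s^*$, and grouping the sizes dyadically gives $\sum_{s\le s^*}w_s\sqrt{4s+2}\le C\rho\sqrt N\log m$. By (8), Proposition 3 applies with $r_s=C\sqrt{(4s+2)\log(2md)/n}$ and $n=\lceil CN\log^7(2md)\rceil$. ∎

## D. Proof of Theorem 5

Let $s$ attain the maximum defining $N$, and let $a=W_s/\rho$, so that $N=sa^2$. By (2), $\mathcal F_{\mathbf w}$ shatters $s+1\le m$ points with margin $\rho$. By (7), every algorithm has worst-case error at least $N/(8a^2m)$. We may therefore assume that $a$, and hence $N$, exceeds a sufficiently large constant.

### D.1. Construction

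Inputs have the form $x=(u,z,v)$, where $v$ is present only in case (b). Unused coordinates are set to zero.

*The features $u$.* Let $V=\lfloor a/12\rfloor$ and $B=\lceil s/2\rceil$, and let $O$ be the set of odd integers in $(-2V,2V)$. For $y=\pm1$, define
$$
U_y=\big\{4Vb\mathbf 1+u':\ b\in\{0,\dots,B-1\},\ u'\in O^3,\ u'_1+u'_2+u'_3=y\big\}.
$$
We call the points with a given $b$ a *block*. The map $u'\mapsto-u'$ shows that each block meets $U_{+1}$ and $U_{-1}$ in equally many points. Write $U=|U_{+1}|$. Every choice of $u_1'>0>u_2'$ extends to a point of $U_{+1}$, so $BV^2\le U\le4BV^2$.

For $j\in\{1,2,3\}$ and each of the $4V$ values $\theta\in(\mathbb Z+\frac12)\cap(-2V,2V)$, let $h_{j,\theta}$ be the tree that identifies $b$ from $u_1$ and returns $\operatorname{sgn}(u_j-4Vb-\theta)$. Its size is $2B-1\le s$. The ensemble $f_1=\frac12\sum_{j,\theta}h_{j,\theta}$ has total weight $6V\le a/2$. It equals $y$ on $U_y$ and vanishes at $u=0$.

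*The features $z$.* Let $M=2^k$ be the largest power of two not exceeding $BV^2/3600$. Then
$$
M\ge100,\qquad cN\le M\le N,\qquad 3600M\le U\le CM.
$$
In case (a), let $Z=\{1,\dots,M\}$ and $\chi(z)=(-1)^z$, and pair $2i-1$ with $2i$. In case (b), let $Z=\{0,1\}^k$ and $\chi(z)=(-1)^{z_1+\dots+z_k}$, and pair the points that differ only in the last coordinate. Let $z^{(1)},\dots,z^{(M/2)}$ be the midpoints of the pairs. Two properties hold in both cases.

- **(Z1)** In any box, the numbers of points of $Z$ with $\chi=+1$ and with $\chi=-1$ differ by at most one.
- **(Z2)** For each $\boldsymbol\xi\in\{-1,+1\}^{M/2}$, some tree over $z$ of depth $k$ and size $M-1$ equals $\chi$ on $Z$ and $\xi_i$ at each $z^{(i)}$.

For (Z2), separate the pairs from one another with $k-1$ levels, and place each final threshold on the appropriate side of the midpoint.

*The features $v$.* Consider the polynomial $g=2\sum_{i=1}^{32}\prod_{j=1}^{4096}v_{ij}-1$ in $2^{17}$ Boolean variables. Its values are odd integers. Minsky & Papert (1969) proved that an OR of $t$ ANDs on disjoint sets of $4t^2$ variables is not the sign of any polynomial of degree less than $t$. By linear programming duality, there is therefore a distribution under which $\operatorname{sgn}g$ is orthogonal to all polynomials of degree less than 32.

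Let $G$ be the product of $I=\lceil k/32\rceil$ copies of $g$ on disjoint variables, and let $\nu$ be the product of the corresponding distributions, as in O'Donnell & Servedio (2010). A monomial of degree less than $k$ has degree less than 32 in some copy. Hence $\operatorname{sgn}G$ is orthogonal under $\nu$ to all polynomials of degree less than $k$.

Add one more bit $v_0$ and let $f_2=v_0G$. The total number of features is $4+k+2^{17}I$, which is at most $s_0$ if $C_2$ is large enough. On Boolean inputs, each monomial of $f_2$ agrees with an element of $\operatorname{conv}(\mathcal T_{s_0})$. The absolute values of the coefficients sum to
$$
65^I\le65\cdot2^{k/5}\le\frac{N^{1/4}}2\le\frac{W_{s_0}}{2\rho}.
$$
In case (a), set $f_2=0$. In both cases, (2) shows that $2\rho f_1$ and $2\rho f_2$ belong to $\mathcal F_{\mathbf w}$. So does their average $f^*=\rho(f_1+f_2)$.

*The distributions.* Fix $u^{+1}\in U_{+1}$ and $u^{-1}\in U_{-1}$. For $\boldsymbol\xi\in\{-1,+1\}^{M/2}$, the distribution $\mathcal D_{\boldsymbol\xi}$ has the following atoms.

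| Type | Point | Label | Mass |
|---|---|---|---|
| hidden | $(u^{\xi_i},z^{(i)},0)$, $1\le i\le M/2$ | $\xi_i$ | $1/m$ each |
| guard, case (b) only | $(0,z,v)$ with $z\in Z$, $v$ Boolean, $v_0=1$, $\operatorname{sgn}G(v)=\chi(z)$ | $\chi(z)$ | $M/m$ each |
| main | $(u,z,0)$ with $z\in Z$, $u\in U_{\chi(z)}$ | $\chi(z)$ | equal shares of the rest |

Every atom satisfies $yf^*(x)\ge\rho$. There are at most $(2N)^C$ atoms, and the hidden and guard atoms have total mass at most $(2N)^C/m$, where $C$ does not depend on $C_2$. Thus, for $C_2$ large enough, $\mathcal D_{\boldsymbol\xi}$ is well defined and belongs to $\mathcal P(\mathbf w,\rho)$.

Let $\mathcal D_0$ be the uniform distribution on the $MU$ main atoms. Let $\mathcal G$ be the event that the $m'$ training examples include every main atom and that their empirical distribution is within $\ell_1$-distance $1/(100M)$ of $\mathcal D_0$.

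The expected $\ell_1$-distance between the empirical distribution and $\mathcal D_{\boldsymbol\xi}$ is at most $\sqrt{(2N)^C/m'}$, and each main atom has mass at least $1/(2MU)$. By Markov's inequality and the union bound, $\Pr[\mathcal G]\ge7/8$ for every $\boldsymbol\xi$ when $C_2$ is large enough.

### D.2. Correlations of trees

**Lemma 8.** *For any box $Q\subseteq\mathbb R^3$, the counts $n_\pm=|Q\cap U_{\pm1}|$ satisfy $|n_+-n_-|\le\sqrt{12(n_++n_-)}$.*

*Proof.* First consider one block. After rescaling, we are counting the points of a product of integer intervals $[p,q]\times I_2\times I_3$ whose coordinates sum to $\ell$ or to $\ell+1$. Let $\phi(r)$ be the number of pairs in $I_2\times I_3$ with sum $r$, so that $|\phi(r+1)-\phi(r)|\le1$. The two counts are
$$
\sum_{r=\ell-q}^{\ell-p}\phi(r)\qquad\text{and}\qquad\sum_{r=\ell+1-q}^{\ell+1-p}\phi(r).
$$
They differ by $D=|\phi(\ell+1-p)-\phi(\ell-q)|$. On $[\ell-q,\ell+1-p]$, the function $\phi$ takes at least $D$ distinct positive integer values. The two counts therefore sum to at least $D^2/2$.

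Distinct blocks occupy disjoint intervals on each axis, so each of the six faces of $Q$ cuts at most one block. Uncut blocks contribute zero to $n_+-n_-$. The Cauchy–Schwarz inequality over the cut blocks completes the proof. ∎

Let $e(h)$ be the average of $yh(x)$ over the training examples. Call $h$ a *decoy* if it has size $M-1$ and $|e(h)|=1$. By (Z2), a decoy of depth $k$ always exists.

**Lemma 9.** *On the event $\mathcal G$, every tree $h$ of size $t\in[1,M-2]$ satisfies $|e(h)|<\sqrt{t/(M-1)}$, and every decoy depends only on $z$.*

*Proof.* Let $e_0(h)=\mathrm E_{\mathcal D_0}[yh(x)]$, so that $|e(h)-e_0(h)|\le1/(100M)$.

Consider a leaf containing a main atom. It restricts $u$ to a box $Q$ and $z$ to a set $Z'\subseteq Z$. Let $z_\pm$ be the numbers of points of $Z'$ with $\chi=\pm1$, and let $n_\pm$ be as in Lemma 8. Under $\mathcal D_0$, the mass and the signed mass of the leaf are
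$$
p=\frac{z_+n_++z_-n_-}{MU},\qquad \eta=\frac{z_+n_+-z_-n_-}{MU}.
$$
Call the leaf *wide* if $|Z'|\ge2$. All other leaves, including those without main atoms, are *narrow* and satisfy $|\eta|\le p\le1/M$.

For a wide leaf, (Z1) gives $|Z'|/3\le z_\pm\le2|Z'|/3$. Thus
$$
MU|\eta|\le|z_+-z_-|\min\{n_+,n_-\}+\tfrac23|Z'|\,|n_+-n_-|.
$$
Since $|z_+-z_-|\le\min\{1,|Z'|/3\}$, the first term is at most $MU\min\{1/M,p/3\}$. Since $n_++n_-\le3pMU/|Z'|$ and $|Z'|\le M$, Lemma 8 bounds the second term by $4MU\sqrt{p/U}$. Using $U\ge3600M$, we obtain
$$
|\eta|\le\min\Big\{\frac1M,\frac p3\Big\}+\frac1{15}\sqrt{\frac pM}.
$$

Let $h$ have size $t\le M-1$, let $\tau=(t+1)/M\le1$, and let $P$ be the total mass of its narrow leaves. Then $P\le\tau$, and there are at most $(\tau-P)M\le(1-P)M$ wide leaves. Summing over the leaves and applying the Cauchy–Schwarz inequality gives
$$
|e_0(h)|\le\tau+\frac{\sqrt\tau}{15},\qquad |e_0(h)|\le P+\Big(\frac13+\frac1{15}\Big)(1-P)=1-\frac35(1-P). \tag{11}
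$$

Suppose that $1\le t\le M-2$, and let $\sigma=t/(M-1)$. Both $\sigma$ and $1-\sigma$ are at least $1/M$. Also, $\tau\le\sigma+1/M\le2\sigma$ and $1-\tau=(1-\sigma)(1-1/M)$. If $\sqrt\sigma\le3/4$, the first bound in (11) gives
$$
|e(h)|\le\sqrt\sigma\Big(\frac34+\frac{1.01}{\sqrt M}+\frac{\sqrt2}{15}\Big)<\sqrt\sigma.
$$
If $\sqrt\sigma>3/4$, the second bound gives
$$
1-|e(h)|\ge(1-\sigma)(0.6\cdot0.99-0.01)>\tfrac47(1-\sigma)>1-\sqrt\sigma.
$$
This proves the first claim.

Now let $h$ be a decoy. All main atoms occur in the sample, so $|e_0(h)|=1$, and (11) forces $P=1$. Each of the $M$ leaves is thus narrow with mass $1/M$. Its main atoms form exactly one *cell*, that is, all the main atoms with a given $z$. It follows that each split keeps cells whole and sends at least one cell to each child.

For each $j$, every cell contains an atom with $u_j=1$. A question about $u_j$ that keeps cells whole must therefore send them all to the same child. The same holds for $v$ and for the unused coordinates, which vanish on main atoms. Hence all questions concern $z$. ∎

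### D.3. Runs with $K\ge k$

We show that, on $\mathcal G$, the output is a combination of decoys.

Assume that this holds before a given round, as it does initially. Then $y_if(x_i)$ is the same for all training examples. Let $\omega>0$ be the common value of $\Phi'(1-y_if(x_i))$. Whatever the current coefficient of a decoy, moving it in the direction of the labels decreases the objective at rate at least $\omega-\Lambda(M-1)$.

Suppose that the round selects a tree $h$ of size $t$ that is not a decoy. Its coefficient is zero, so its rate is $\omega|e(h)|-\Lambda(t)$, and this must be positive. There are three cases.

- If $t<M-1$, then Lemma 9 and (6) bound the rate by $\sqrt{t/(M-1)}\,\big(\omega-\Lambda(M-1)\big)$. This bound is positive, so it is smaller than the rate of a decoy.
- If $t=M-1$, then $|e(h)|<1$, and the rate is again smaller.
- If $t>M-1$, the rate is at most that of a decoy, and a tie goes to the smaller tree.

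Each case contradicts the selection rule, which completes the induction.

For exact minimizers, $\Lambda$ is strictly increasing. The same three cases show that $\Lambda(t)>|e(h)|\Lambda(M-1)$ for every tree $h$ of size $t$ that is not a decoy. Given $f=\sum_j\alpha_jh_j$, let $\theta=\sum_j|\alpha_je(h_j)|$, and let $h^*$ be a decoy of depth $k$ with $e(h^*)=1$. By Jensen's inequality and the monotonicity of $\Phi$, replacing $f$ by $\theta h^*$ does not increase the loss. It strictly decreases the penalty unless $f$ uses only decoys.

In both settings, Lemma 9 shows that the output depends only on $z$.

### D.4. Runs with $K<k$

Since $k\le\log_2N$, these occur only in case (b). On the guard atoms, the output $f$ agrees with a polynomial $q(z,v)$ of degree less than $k$. Draw $z$ uniformly from $Z$ and $v$ independently from $\nu$, with $v_0=1$. Then
$$
\mathrm E\big[\chi(z)\,q(z,v)\,1_{\chi(z)=\operatorname{sgn}G(v)}\big]=\tfrac12\,\mathrm E\big[(\chi(z)+\operatorname{sgn}G(v))\,q(z,v)\big]=0,
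$$
because both $\chi$ and $\operatorname{sgn}G$ are orthogonal to polynomials of degree less than $k$. Some guard atom therefore has $yf(x)\le0$, and $R(f)\ge M/m$.

### D.5. Error

Draw $\boldsymbol\xi$ uniformly at random, and let $f=\mathcal A(S)$. By Sections D.3 and D.4, on the event $\mathcal G$ and for any selected depth limit,
$$
R(f)\ge\frac1m\,\big|\{i:\xi_if(0,z^{(i)},0)\le0\}\big|.
$$
The event $\mathcal G$ depends only on $S$. Given $S$ and any internal randomness of $\mathcal A$, the label $\xi_i$ of a hidden atom absent from $S$ is uniform. For each $i$, the probability that the $i$th hidden atom is absent and $\mathcal G$ holds is at least $\frac14-\frac18=\frac18$. Hence
$$
\mathrm E[R(f)]\ge\frac1m\cdot\frac M2\cdot\frac18\cdot\frac12=\frac M{32m}\ge\frac{cN}m.
$$
Some fixed $\boldsymbol\xi$ achieves at least this average, which proves the theorem. ∎
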